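\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\DebatingLeague}{\textsf{DebatingLeague}}
\newcommand{\ThreeTeamDebating}{\textsf{ThreeTeamDebating}}
\newcommand{\SAT}{\textsf{3-SAT}}

\title{This House Needs Only a Two-by-Two Table:\\
A Short Proof that Debating Leagues are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The elimination problem for a sports league asks whether the remaining matches
can end so that a given team finishes on top. In British Parliamentary debating,
a match has four teams, which receive three, two, one, and zero points. Neumann
and Wiese showed that elimination in such a league is \NP-hard even when no team
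has more than two matches left, and that the same holds for matches of three
teams. We give a simpler, self-contained proof of both statements. It encodes a
variable of a Boolean formula by four matches arranged in a two-by-two table and
a clause by one match. No matches are needed to connect the two, and the
analysis rests on one observation about the table.
\end{abstract}

\section{Introduction}

Debaters and soccer fans have a common habit. Late in the season they study the
standings and look for a sequence of results, however unlikely, that would make
their team the champion. If every team has at most two matches left, then the
soccer fans can finish this search in polynomial time~\cite{BGHS}. Their problem
becomes \NP-hard only when a third match is allowed~\cite{BGHS,KP01}.

Debaters run into trouble one match earlier. A debate in the British
Parliamentary format ranks four teams, and each of them earns one point for
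every opponent that it beats. Given the standings and the remaining fixtures,
the problem \DebatingLeague{} asks whether a team $t_1$ can end the season with
at least as many points as everybody else. Neumann and Wiese~\cite{NW} proved
that two remaining matches per team already make this problem \NP-hard, and so
they carried the motion that debating is harder than soccer. Since speaking time
in a debate is limited, it is natural to ask how briefly this case can be made.

\subsection{Our contribution}

We give a short proof of the main theorem of~\cite{NW}: \DebatingLeague{} is
\NP-hard when each team has at most two matches left. As in that paper, we first
prove the result for matches of three teams. The only fact that the proof takes
from the literature is the \NP-hardness of \SAT.

The outline of the reduction is due to Neumann and Wiese. They start from a
formula with few occurrences per variable, represent each variable by a cycle of
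matches, let the winner of a clause match name a true literal, and pass from
three to four teams by padding. Their cycle has six matches and is shown to have
one of two orientations. For each occurrence of the variable, a second gadget
then carries this orientation to the clause. Altogether, a variable with three
occurrences takes nine matches and eighteen teams.

The new ingredient here is a variable gadget with four matches and eight teams,
which we write as a two-by-two table. Its teams play in the clause matches
themselves, so the second gadget and its analysis disappear. We also need no
orientations, and positive and negative occurrences are treated alike.

\subsection{Other related work}

For matches between two teams, the study of elimination goes back to
Schwartz~\cite{Schwartz}, who solved the baseball case with network flows. The
hardness of soccer under the three-point rule was found by Bernholt, G\"ulich,
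Hofmeister, and Schmitt~\cite{BGHS} and by Kern and Paulusma~\cite{KP01}. The
latter authors went on to classify general scoring rules for two
teams~\cite{KP04}. Besides their hardness theorem, Neumann and Wiese~\cite{NW}
gave algorithms for debating tournaments with Swiss-style pairings, which we do
not revisit.

Debating leagues are close to the possible winner problem in voting, with teams
as candidates and matches as partially known ballots. Dey and Misra~\cite{DM}
studied that problem when few pairs per ballot are undetermined, and some of
their reductions also use formulas with two occurrences per literal.
Kenig~\cite{Kenig} considered ballots that consist of unordered blocks. These
results restrict the single ballots, whereas we must also limit every team to
two matches. Finally, ranking three teams per match resembles coloring the edges
of a cubic graph with three colors. Fiala~\cite{Fiala} showed that extending a
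partial coloring of this kind is \NP-complete even in bipartite graphs.

\section{Debating League}

A league is a tuple $(T,M,s)$. Here $T$ is a set of teams that contains $t_1$,
the set $M$ lists the remaining matches, each given by four distinct teams, and
$s$ records the current score of each team. An \emph{outcome} ranks the teams of
every match without ties. In each of its matches, a team gains as many points as
there are teams ranked below it.

\begin{definition}[\cite{NW}]
\DebatingLeague{} is the problem of deciding whether a league $(T,M,s)$ has an
outcome in which no final score exceeds that of $t_1$. We call such an outcome
\emph{good}. \ThreeTeamDebating{} is the same problem for matches of three
teams, which gain $2$, $1$, and $0$ points.
\end{definition}

\begin{theorem}\label{thm:three}
\ThreeTeamDebating{} is \NP-hard, even on leagues in which no team has more than
two matches left.
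\end{theorem}

We reduce from the satisfiability problem for CNF formulas $\varphi$ in which
every clause has two or three literals and every literal occurs at most twice.
Any \SAT{} formula can be brought into this form by a standard
step~\cite{Tovey}: if a variable occurs $k\ge 2$ times, replace its occurrences
by new variables $y_1,\dots,y_k$, and force these to be equal with the clauses
$\bar y_1\vee y_2,\ \dots,\ \bar y_{k-1}\vee y_k,\ \bar y_k\vee y_1$.

In our league, $t_1$ has $3$ points and no match left. Every other team is given
a \emph{budget} $w\in\{1,2,3\}$ and starts with $3-w$ points. Thus an outcome is
good exactly if no team gains more than its budget.

For each variable $x$ we create eight new teams: two \emph{row teams} $r_1,r_2$
with budget $2$, two \emph{column teams} $c_1,c_2$ with budget $1$, and four
\emph{literal teams} with budget $3$, namely $x^1,x^2$ for the literal $x$ and
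$\bar x^1,\bar x^2$ for the literal $\bar x$. We arrange them as follows.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|}
    & c_1      & c_2      \\ \hline
r_1 & x^1      & \bar x^1 \\ \hline
r_2 & \bar x^2 & x^2      \\ \hline
\end{array}
\]
Each of the four \emph{cells} is a match between its row team, its column team,
and the literal team written in it.

\begin{proposition}\label{pro:table}
In a good outcome, both teams of $x$ win their cells or both teams of $\bar x$
win their cells.
\end{proposition}

\begin{proof}
Otherwise, some cell of $x$ and some cell of $\bar x$ are not won by their
literal teams. A column team cannot afford a win, so both cells are won by row
teams. A row team cannot afford two wins, so the cells lie in different rows,
and hence in the same column. Both row teams have now spent their budgets and
must come last in the other column. The team of that column therefore gains at
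least $1+1$ points, but its budget is $1$.
\end{proof}

Since every literal occurs at most twice, we can assign to each of its
occurrences a different one of its two teams. For each clause we create a
\emph{clause match} between the teams assigned to the occurrences in that
clause. If there are only two, we add a new \emph{filler team} with budget $1$.
There are no further teams or matches.

\begin{lemma}\label{lem:complete}
If $\varphi$ has a satisfying assignment, then the league has a good outcome.
\end{lemma}

\begin{proof}
Rank the teams in each cell according to the value of its literal:
\begin{center}
\begin{tabular}{l|ccc}
              & 2 points     & 1 point      & 0 points    \\ \hline
true literal  & row team     & literal team & column team \\
false literal & literal team & column team  & row team
\end{tabular}
\end{center}
In each clause match, let a team of a true literal win and rank the other two
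arbitrarily. Every row and every column contains one true and one false literal,
so row teams gain $2+0$ points and column teams gain $0+1$. A team of a true
literal gains at most $1+2$, a team of a false literal at most $2+1$, and a
filler team at most $1$. All budgets are respected.
\end{proof}

\begin{lemma}\label{lem:sound}
If the league has a good outcome, then $\varphi$ has a satisfying assignment.
\end{lemma}

\begin{proof}
For each variable, use Proposition~\ref{pro:table} to choose one of its literals
whose two teams win their cells, and make this literal false. The winner of a
clause match is not a filler team, whose budget is $1$. Nor is it a team of a
false literal, which would gain $2+2>3$ points. So every clause contains a true
literal.
\end{proof}

The league can be built in polynomial time, and its matches are pairwise
distinct. Row and column teams play in two cells, literal teams play in one cell
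and at most one clause match, and filler teams play once. Hence
Lemmas~\ref{lem:complete} and~\ref{lem:sound} prove Theorem~\ref{thm:three}. To
reach four teams per match we use the padding idea of~\cite{NW}.

\begin{theorem}\label{thm:four}
\DebatingLeague{} is \NP-hard, even on leagues in which no team has more than
two matches left.
\end{theorem}

\begin{proof}
Add to each match of the league above a new \emph{guest team} with budget $3$
that plays nowhere else. A good outcome of the old league stays good if we rank
all guests first. Conversely, a good outcome of the new league stays good if we
delete the guests from the rankings, since no team then beats more opponents
than before.
\end{proof}

We close with two remarks. First, as observed in~\cite{NW}, hardness carries
over to the question whether $t_1$ can reach one of the top $b$ places, for any
fixed $b\ge1$ and with ties resolved in its favor. It suffices to add $b-1$
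teams that have $4$ points and no matches left.

Second, both theorems hold even if the remaining matches must fit into two match
days, with no team playing twice on one day. For this we use a theorem of
D\"ocker~\cite[Theorem~1]{Doecker}: satisfiability is \NP-complete for formulas
in which every literal occurs exactly twice and every clause consists of three
distinct variables that are all negated or all unnegated. Apply our construction
to such a formula. Then the cells of the unnegated literals and the matches of
the negated clauses can be played on the first day, and all other matches on the
second.

\end{document}
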